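\documentclass{spie}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Near-Linear-Time Hough Transform along Exact Digital Lines with Square-Root or Relative Error in Every Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for the Hough transform (HT) replace digital straight lines by nearby patterns, and their accuracy is usually measured geometrically. Such a measure says little about the computed sums. We show that the sums along the exact digital lines of an $n\times n$ image can themselves be approximated in near-linear time, in all entries at once. Time is counted in unit-cost real arithmetic.

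For any image with values in $[-M,M]$, our randomized $FHTAS$ algorithm takes $\Oh(n^2\log^2 n)$ expected operations and, with high probability, errs by $\Oh(M\sqrt n\log n)$ in every entry. Fixed summation schemes cannot approach this. If such a scheme uses $n^2\log^{\Oh(1)}n$ additions, takes one pixel per column and stays within distance $\log^{\Oh(1)}n$ of the lines, it errs by $n/\log^{\Oh(1)}n$ on some binary image. For any image with added white Gaussian noise at a bounded peak signal-to-noise ratio, $FHTAS$ yields the exact maximum of the HT in $\Oh(n^2\log^5 n)$ expected operations, with probability $1-\Oh(1/n)$.

A second algorithm, $FHT2LC$, treats non-negative integer images with polynomially bounded values. With high probability it achieves relative error $\eta$ in every entry in $\eta^{-1}n^2\log^{\Oh(1)}n$ operations. It also computes the Boolean HT exactly and deterministically in near-linear time.
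\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Hough transform (HT), or discrete Radon transform, assigns to each straight line the sum of the pixel values along it. For an image $I$ of width $w$ and height $h$, extended periodically in the vertical direction, the \emph{exact} HT over predominantly horizontal non-decreasing lines is
\begin{equation}\label{eq:J}
J(t,s)=\sum_{x=0}^{w-1} I\Big(x,\ s+\Big[\frac{tx}{w-1}\Big]\Big),\qquad 0\le t<w,\quad 0\le s<h,
\end{equation}
where $[u]=\lfloor u+1/2\rfloor$. For an $n\times n$ image, direct summation takes $\Theta(n^3)$ operations. The best published bound known to us is $\Oh(n^{8/3})$~\cite{asd2}.

Near-linear summation algorithms use other patterns in place of the digital lines. The $FHT2SP$ algorithm of Kazimirov and Nikolaev~\cite{sp} keeps its patterns within vertical (orthotropic) distance $1/2+\lambda$ of the continuous lines, using $\Oh(n^2\log^3n)$ additions for fixed $\lambda$. An application, however, reads the values of the transform. A pattern that satisfies the geometric bound may still take the wrong pixel in a constant fraction of the columns. The bound therefore does not guarantee that a sum is nearly correct, that an empty line is reported as empty, or that the strongest line is found.

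In this work we keep the exact digital lines and bound the error of the values, entry by entry. For $n\times n$ images the results are as follows. The notation $\Ot$ hides powers of $\log n$, and the model of computation is fixed in Section~\ref{sec:algorithms}.

\begin{enumerate}
\item \emph{Square-root error.} For every image with $|I|\le M$, the randomized $FHTAS$ algorithm takes $\Oh(n^2\log^2n)$ expected operations. With high probability it errs by $\Oh(M\sqrt n\log n)$ in all entries, while the entries range up to $Mn$ (Theorems~\ref{thm:as_acc} and~\ref{thm:as_time}).

\item \emph{Relative error.} For non-negative integer images with polynomially bounded values, the $FHT2LC$ algorithm achieves relative error $\eta$ in every entry, however small the entry is. This takes $\Ot(n^2/\eta)$ operations with randomization, or $\Ot(n^2/\eta^2)$ deterministically. The algorithm also computes $\min(J,k)$ exactly in $\Ot(n^2k^{2/3})$ operations (Theorems~\ref{thm:lc_acc} and~\ref{thm:lc_time}).

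\item \emph{Exact line detection.} Let an arbitrary image bounded by $\kappa\in[1,n^{1/3}]$ be corrupted by standard white Gaussian noise. The exact maximizer of~\eqref{eq:J} for the noisy image is found with probability $1-\Oh(1/n)$ in $\Oh(\kappa^2n^2\log^5n)$ expected operations (Theorem~\ref{thm:peak}).

\item \emph{A lower bound for summation schemes.} Consider a fixed addition circuit with one pixel per column in each pattern and orthotropic error at most $\mathcal E$, where $\mathcal E\ge1$. To err by at most $D$ on all binary images, where $n^{3/4}\le D\le c_0n$ for an absolute constant $c_0$, it needs $\Omega(n^4/(D^2\mathcal E\log n))$ additions (Theorem~\ref{thm:lower}). So the first result is polynomially out of reach for all such circuits with polylogarithmic $\mathcal E$, including $FHT2SP$.
\end{enumerate}

\section{Related work}
\label{sec:related}

The $\Oh(n^2\log n)$ dyadic algorithm is due to Brady and Yong~\cite{by} and to G\"otz and Druckm\"uller~\cite{gd}. Its orthotropic error is about $\frac16\log_2n$~\cite{ke}, and $FHT2DT$ extends it to arbitrary sizes~\cite{dt}. Brady reduced the error by oversampling~\cite{brady}, and $FHT2SP$ develops this idea~\cite{sp}. The exact transform is computed by $KHM$ in $\Oh(n^3/\log n)$ additions~\cite{khm} and by $ASD2$ in $\Oh(n^{8/3})$ additions~\cite{asd2}. Khanipov proved that patterns in strips of bounded width need $\Omega(n^2\log n)$ additions~\cite{khlow}.

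Random sampling of pixels underlies the probabilistic HT~\cite{keb}. With $B$ samples per line its error is of order $Mn/\sqrt B$, so square-root error costs nearly cubic time. Fourier methods such as~\cite{slant} are fast, but they sum an interpolated image and do not compute~\eqref{eq:J}. Rounding to pixels creates aliased Fourier slices whose coefficients are not absolutely summable, as Rim points out in a study of conditioning~\cite{rim}. The $FHTAS$ algorithm samples these aliases according to the spectral energy of the image. It evaluates the spectrum off the grid by the Taylor method of~\cite{ad}. Randomized Fourier estimators have recently been used for a different problem, approximate text-to-pattern Hamming distances~\cite{fkn,scc}.

Relative-error range counting in near-linear space is known for half-planes and for fat triangles~\cite{ah,hs,ss}. A digital line is a strip of aspect ratio $n$, so it is not fat. The $FHT2LC$ algorithm uses the oversampled hierarchy of~\cite{brady,sp} to reduce a strip to two half-plane problems. It merges horizontally separated sets with shared storage, in the spirit of Overmars and van Leeuwen~\cite{ovl}, and its unbiased rounding follows the idea of randomized mergeable summaries~\cite{merge}. Intermediate levels of the dyadic algorithm were used for segment sums in~\cite{pyramid}.

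The proof of Theorem~\ref{thm:peak} uses a winner-gap argument of the kind found in smoothed analysis~\cite{bv}. The proof of Theorem~\ref{thm:lower} combines a rank argument for addition circuits (compare~\cite{find}) with C\'ordoba's estimate for overlapping tubes~\cite{cordoba}.

\section{Algorithm description}
\label{sec:algorithms}

We assume $3\le w\le h$. An image with $h<w$ is first repeated vertically $\lceil w/h\rceil$ times. Put $N=w-1$, $L=\lceil\log_2h\rceil$ and $\Z_w=\{0,\dots,w-1\}$, and let $\Ot$ hide powers of $L$. Let $\tau$ be the number of divisors of $N$. Then $\tau\le2\sqrt N$, $\tau=N^{o(1)}$, and
\begin{equation}\label{eq:gcd}
\sum_{x=1}^N\gcd(x,N)\le N\tau .
\end{equation}
We write $e(u)=\exp(2\pi\mathrm{i}u)$ and $\|u\|=\dist(u,\Z)$.

We count all operations, including index calculations. Exact real arithmetic, comparisons, rounding, elementary functions and drawing a uniform random real have unit cost. ``With high probability'' means with probability at least $1-h^{-2}$ over the algorithm's choices, for every fixed input.

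\subsection{The $FHTAS$ (Alias Sampling) algorithm}

Let $I\ne0$ be a real image, and put
\[
M=\max|I|,\qquad E=\sum_{x,y}I(x,y)^2,\qquad \sigma=\sqrt{E/(wh)}\le M,\qquad
G(\alpha,j)=\sum_{x,y}I(x,y)\,e(jy/h-\alpha x).
\]
The spectrum $G$ has period $1$ in $\alpha\in\mathbb R$ and period $h$ in $j\in\Z$. Its domain splits into $wh$ \emph{cells} $\omega=(i,j)\in\Z_w\times\Z_h$, where $\alpha=(i+\beta)/w$ with $0\le\beta<1$. On a cell we use the Taylor polynomial
\[
G^*(\alpha,j)=\sum_{\nu<\nu_0}\frac{(-2\pi\mathrm{i}\beta)^\nu}{\nu!}\,\widehat I_\nu(\omega),\qquad
\widehat I_\nu(i,j)=\sum_{x,y}(x/w)^\nu I(x,y)\,e(jy/h-ix/w).
\]
Since $|G-G^*|\le whM\sum_{\nu\ge\nu_0}(2\pi)^\nu/\nu!$, some $\nu_0=\Oh(L)$ ensures $|G-G^*|\le M$. Define the \emph{weight} of a cell by
\[
F(\omega)=1+\frac1E\Big(\sum_{\nu<\nu_0}\frac{(2\pi)^\nu}{\nu!}\,|\widehat I_\nu(\omega)|\Big)^2 .
\]
Parseval's identity gives $\sum_\omega|\widehat I_\nu(\omega)|^2\le whE$. With the triangle inequality we obtain
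\begin{equation}\label{eq:F}
|G^*|^2\le EF(\omega)\ \text{ on the cell }\omega,\qquad \sum_\omega F(\omega)=\Oh(wh).
\end{equation}

For a slope $t$, let $q_t=N/\gcd(t,N)$. Put $o_t=0$ if $q_t$ is odd and $o_t=1/(2q_t)$ if it is even. Let $a_0=1/h$ and $a_m=\sin(\pi m/h)/(\pi m)$ for $m\ne0$. Let $Q$ be the power of two in $(N/(2\tau),N/\tau]$. We will show that $J$ is close to
\begin{equation}\label{eq:Jstar}
J^*(t,s)=\sum_{|m|\le Qh}X_m(t)\,e(-ms/h),\qquad X_m(t)=a_m\,e(-mo_t/h)\,G^*\Big(\frac{mt}{hN},m\Big).
\end{equation}
This sum has too many terms to evaluate, so we sample it. Group the indices into \emph{bands} $K=1,2,4,\dots,Q$. Band $1$ is $|m|\le h$, and band $K\ge2$ is $Kh/2<|m|\le Kh$. Band $K$ has at most $3K$ indices in each residue class modulo $h$, and $|a_m|\le2/(Kh)$ on it. Algorithm~\ref{alg:as} has a meta-parameter $B\ge1$ that trades time for accuracy.

\begin{algorithm}[H]
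\caption{Algorithm $FHTAS$}\label{alg:as}
\begin{algorithmic}[1]
\STATE{\textbf{Input:} image $I$ of shape $w\times h$, meta-parameter $B\ge1$}
\STATE{\textbf{Output:} Hough image $\widetilde J$}
\STATE{compute $\widehat I_\nu$ for $\nu<\nu_0$ by FFT, compute $F$, and set $Z(t,j)\leftarrow0$ for all $t,j$}
\FOR{each cell $\omega=(i,j)$ and each band $K$}
\STATE{$p\leftarrow p_K(\omega)=\min(1,BF(\omega)/K)$}
\STATE{select each $m\equiv j\pmod h$ of band $K$ independently with probability $p$}
\FOR{each selected $m$ and each $t\in\Z_w$ with $\frac{mt}{hN}\bmod 1\in[\frac iw,\frac{i+1}w)$}
\STATE{$Z(t,j)\leftarrow Z(t,j)+X_m(t)/p$}
\ENDFOR
\ENDFOR
\STATE{$\widetilde J(t,s)\leftarrow\operatorname{Re}\sum_jZ(t,j)\,e(-js/h)$, by one FFT for each $t$}
\end{algorithmic}
\end{algorithm}

\subsection{The $FHT2LC$ (Level Curves) algorithm}

Now let the pixel values be integers in $[0,M]$ with $M\le h^{\Oh(1)}$. The algorithm builds a data structure. A query is any real line $l(x)=s+\theta x$ with $0\le\theta\le1$ and $0\le s<h$, and it asks for $J(l)=\sum_xI(x,[l(x)])$. The transform~\eqref{eq:J} consists of $wh$ queries.

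\textbf{The hierarchy.} Pad the image with zero columns to the width $W=2^\Lambda<2w$, and put $\delta=1/(2\Lambda+2)$. Let $X$ be a dyadic interval of $2^d$ columns. An \emph{anchor} on $X$ is a line with slope in $2^{-d}\delta\Z\cap[0,1]$ whose value at the first column of $X$ lies in $\delta\Z$. Rounding these two parameters takes any line with slope in $[0,1]$ to an anchor that is within $\delta$ of it on $X$.

A \emph{node} of level $d$ is a pair $v=(X,a)$ of such an interval and an anchor on it. Its children $v'$ and $v''$ are the left and right halves of $X$, each with the rounding of $a$. The roots are the nodes of level $\Lambda$ with $a(0)\in[0,h]$, and we keep the roots and their descendants. Each level has $(W/2^d)\cdot\Oh(2^d/\delta)\cdot\Oh(h/\delta)=\Oh(whL^2)$ nodes.

A leaf $(\{x\},a)$ owns the point $(x,\lfloor a(x)\rfloor+1)$. Let $P_v$ be the set of points owned by the leaves below $v$, and define
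\[
f_v(\theta,b)=\sum_{(x,y)\in P_v:\ y-\theta x\le b}I(x,y),\qquad
f_v^-(\theta,b)=\sum_{(x,y)\in P_v:\ y-\theta x>b}I(x,y-1).
\]
Round the query line $l$ to a root $v$. Every leaf anchor below $v$ satisfies $|a(x)-l(x)|\le(\Lambda+1)\delta=1/2$. So for $(x,y)\in P_v$ we have $[l(x)]\in\{y-1,y\}$, and $[l(x)]=y$ exactly when $y\le l(x)+1/2$. This gives the identity
\begin{equation}\label{eq:split}
J(l)=f_v(\theta,s+1/2)+f_v^-(\theta,s+1/2).
\end{equation}
Both terms are non-negative, and we compute them separately. Changing the signs of $x$, $y$ and $b$ turns $f^-$ into a function of the same form as $f$, with a strict inequality. We therefore describe $f$ only.

\textbf{Rounding.} Fix a positive integer $r$. For $\xi\in[0,1)$ and an integer $u\ge0$, put $\rho_\xi(u)=u$ if $u<2r$, and
\[
\rho_\xi(u)=2^j\lfloor u/2^j+\xi\rfloor\qquad\text{if }2^jr\le u<2^{j+1}r,\ j\ge1 .
\]
This map is non-decreasing and $|\rho_\xi(u)-u|\le u/r$. Its range $\Gamma$ does not depend on $\xi$, and it fixes every element of $\Gamma$. For uniform $\xi$, the mean of $\rho_\xi(u)$ is $u$. Given a number $\xi_v$ for each node, define
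\[
\widetilde f_v=\rho_{\xi_v}(f_v)\ \text{ at leaves},\qquad
\widetilde f_v=\rho_{\xi_v}(\widetilde f_{v'}+\widetilde f_{v''})\ \text{ at other nodes}.
\]
A \emph{table} stores all these functions through their level curves
\[
C_{v,z}(\theta)=\inf\{b:\widetilde f_v(\theta,b)\ge z\},\qquad z\in\Gamma .
\]
The proof of Theorem~\ref{thm:lc_time} shows how to store them compactly. A table is \emph{deterministic} if all $\xi_v=0$, and \emph{random} if the $\xi_v$ are independent and uniform.

\textbf{Queries.} Let $1/w\le\eta<1$, and let $k\le h^{\Oh(1)}$ be a positive integer. There are three modes for computing $f_v$ at a point $(\theta,b)$. To \emph{expand} a node is to replace it by its two children. Starting from $v$, repeated expansion produces a \emph{frontier}, whose sets $P_u$ partition $P_v$.

\begin{itemize}
\item[(D)] Return $\widetilde f_v$ from the deterministic table with $r=\lceil(\Lambda+1)/\eta\rceil$.
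\item[(R)] Let $\bar f$ denote the values of mode (D) with $\eta=1/2$, and put $r=\lceil2\sqrt{(\Lambda+1)/\eta}\,\rceil$. Keep expanding non-leaf nodes $u$ with $\bar f_u>\bar f_v/r^2$. Sum over the frontier, using $f_u$ at leaves and the values $\widetilde f_u$ of a random table elsewhere. Return the median of these sums over $\Theta(L)$ independent random tables.
\item[(E)] Use the deterministic table with $r=\lceil k^{1/3}\rceil$. Level by level, expand the non-leaf nodes with $\widetilde f_u\ge2r$. If some level has more than $k/(2r)$ of them, stop and return $k$. Otherwise sum over the frontier as above, and return the smaller of the sum and $k$.
\end{itemize}

\section{Theoretical analysis of complexity and accuracy}
\label{sec:analysis}

\subsection{Accuracy}

\begin{theorem}\label{thm:as_acc}
For every real image and every $B\ge1$, the output of $FHTAS$ satisfies, with high probability,
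\[
\max_{t,s}|\widetilde J(t,s)-J(t,s)|=\Oh\Big(L\big(\sigma\sqrt{w/B}+M\tau\big)\Big).
\]
In particular, the error is $\Oh(M\sqrt w\,L)$ for $B=1$.
\end{theorem}

\begin{proof}
Fix $(t,s)$ and write $q=q_t$.

\emph{Truncation.} To a pixel $(x,y)$ assign the number $u=y-s-tx/N-o_t$. The values $y-s-tx/N$ are multiples of $1/q$, and $o_t$ is the centre of the $q$ such multiples in $(-1/2,1/2]$. Hence
\[
J(t,s)=\sum_{x,y}I(x,y)\chi(u),
\]
where $\chi$ is the indicator of $(-1/2,1/2)+h\Z$. Moreover, both numbers $u\pm1/2$ are odd multiples of $1/(2q)$.

The Fourier series of $\chi$ is $\sum_ma_me(mu/h)$. Away from the jumps,
\[
\chi(u)=\frac1h+\psi\Big(\frac{u-1/2}h\Big)-\psi\Big(\frac{u+1/2}h\Big),\qquad \psi(v)=v-\lfloor v\rfloor-\frac12 .
\]
The Fourier sum of $\psi$ of order $m_0$ has the classical error bound $\Oh(1/(m_0\|v\|))$. Therefore
\[
\Big|\chi(u)-\sum_{|m|\le Qh}a_me(mu/h)\Big|=\Oh\Big(\sum_\pm\frac1{Q\dist(u\pm1/2,h\Z)}\Big).
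\]
The value of $u$ modulo $h$ determines $x$ modulo $q$, and together with $x$ it determines $y$. So each value is taken by at most $N/q+1\le2N/q$ pixels. The sum of the error over all pixels is then
\[
\Oh\Big(\frac Nq\sum_{1\le i\le qh}\frac{q}{Qi}\Big)=\Oh(NL/Q)=\Oh(\tau L).
\]
Substituting the truncated series for $\chi$ gives~\eqref{eq:Jstar} with $G$ in place of $G^*$. Passing to $G^*$ changes the sum by at most $M\sum_{|m|\le Qh}|a_m|=\Oh(ML)$. Thus $|J-J^*|=\Oh(M\tau L)$.

\emph{Sampling.} For each $m$, the point $(mt/(hN),m)$ lies in exactly one cell $\omega$. The term $X_m(t)$ is used exactly when $m$ is selected for that cell. These events are independent for different $m$, so $\widetilde J(t,s)$ is a sum of independent variables with total mean $\operatorname{Re}J^*(t,s)$.

Terms with $p=1$ are not random. For any other term of band $K$ we have $p=BF(\omega)/K$. By~\eqref{eq:F} and $F\ge1$,
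\[
\frac{|X_m(t)|^2}{p}\le\frac{4E}{BKh^2},\qquad \frac{|X_m(t)|}{p}\le b_0:=\frac{2\sqrt E}{Bh}.
\]
There are $\Oh(L)$ bands, and band $K$ has at most $3Kh$ terms. The total variance is therefore at most $V=\Oh(EL/(Bh))$. By Bernstein's inequality, a deviation larger than $z$ has probability at most $2\exp(-z^2/(2V+2b_0z/3))$. This is at most $h^{-4}$ when $z$ is a large constant multiple of $L\sqrt{E/(Bh)}=L\sigma\sqrt{w/B}$. A union bound over the $wh\le h^2$ entries completes the proof.
\end{proof}

\begin{theorem}\label{thm:lc_acc}
Let the pixel values be integers in $[0,h^{\Oh(1)}]$, and fix a query $l$. In mode (D), $FHT2LC$ returns a number in $[(1-\eta)J(l),J(l)]$. In mode (R), it returns a number within $\eta J(l)$ of $J(l)$ with probability at least $1-h^{-4}$, so with high probability this holds for all entries of~\eqref{eq:J}. In mode (E), it determines $\min(J(l),k)$ exactly.
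\end{theorem}

\begin{proof}
By~\eqref{eq:split}, it suffices to prove the corresponding statements for $f_v$, with failure probability $h^{-4}/2$ in mode (R).

(D) Since $(1-1/r)u\le\rho_0(u)\le u$, induction gives $(1-\eta)f_v\le(1-1/r)^{\Lambda+1}f_v\le\widetilde f_v\le f_v$.

(R) By induction, $\widetilde f_u$ has mean $f_u$. The subtrees of $u'$ and $u''$ use disjoint columns, so the two terms of $S=\widetilde f_{u'}+\widetilde f_{u''}$ are independent. The rounding at $u$ is unbiased given $S$, so
\[
\Var\widetilde f_u\le\Var S+\frac{\mathbb E S^2}{r^2}=(1+r^{-2})\big(\Var\widetilde f_{u'}+\Var\widetilde f_{u''}\big)+\frac{f_u^2}{r^2}.
\]
At a leaf the variance is at most $f_u^2/r^2$. Since $f_{u'}^2+f_{u''}^2\le f_u^2$, induction gives, at level $d$,
\[
\Var\widetilde f_u\le\big((1+r^{-2})^{d+1}-1\big)f_u^2\le\frac{2(\Lambda+1)}{r^2}f_u^2 .
\]
The last step uses $r^2\ge\Lambda+1$.

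The frontier does not depend on the random tables, and its nodes give independent estimates. Each of its non-leaf nodes has $f_u\le2\bar f_u\le2f_v/r^2$, and the values $f_u$ over the frontier add up to $f_v$. The frontier sum thus has mean $f_v$ and variance at most $4(\Lambda+1)f_v^2/r^4\le\eta^2f_v^2/4$. By Chebyshev's inequality it is within $\eta f_v$ of $f_v$ with probability at least $3/4$. By Chernoff's bound, the median of $\Theta(L)$ copies has the required reliability.

(E) Rounding does not change $\min(\cdot,2r)$, so induction gives $\min(\widetilde f_u,2r)=\min(f_u,2r)$. Hence the frontier sum is exact. If more than $k/(2r)$ nodes of one level have $\widetilde f_u\ge2r$, then $f_v>k$, and the answer $k$ is correct.
\end{proof}

\subsection{Computational complexity}

The cost of $FHTAS$ depends on how many slopes pass through a selected cell. This number is irregular for arithmetic reasons, and the image may put its energy in the worst cells. The next lemma shows that the total excess is small. Let $d_K(\omega)$ be the number of pairs $(t,m)$ with $t\in\Z_w$ and $|m|\le Kh$ for which $(mt/(hN),m)$ lies in the cell $\omega$.

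\medskip\noindent\textbf{Lemma.} \emph{For every band $K$,}
\begin{equation}\label{eq:load}
\sum_\omega\max\big(d_K(\omega)-24K,\,0\big)^2=\Oh\big(wh(K+L)\big).
\end{equation}

\begin{proof}
The Fej\'er kernel
\[
\Phi_R(v)=\sum_{|x|<R}\Big(1-\frac{|x|}R\Big)e(xv)=\frac1R\Big(\frac{\sin\pi Rv}{\sin\pi v}\Big)^2
\]
satisfies $0\le\Phi_R(v)\le R\min(1,(R\|v\|)^{-2})$, and $\Phi_R(v)\ge R/3$ for $\|v\|\le1/(2R)$. Take $R=\lceil w/2\rceil$ and $\alpha_i=(i+1/2)/w$. Then
\[
d_K(i,j)\le U(i,j):=\frac6R\sum_{t=0}^N\ \sum_{\substack{|m|<2Kh\\ m\equiv j\ (\mathrm{mod}\ h)}}\Big(1-\frac{|m|}{2Kh}\Big)\Phi_R\Big(\frac{mt}{hN}-\alpha_i\Big).
\]
Expand $\Phi_R$, and write the indicator of the congruence as $h^{-1}\sum_{y\in\Z_h}e((j-m)y/h)$. This gives
\[
U(i,j)=\sum_{|x|<R}\sum_{y\in\Z_h}\widehat U(x,y)\,e(jy/h-x\alpha_i),\qquad
\widehat U(x,y)=\frac6{Rh}\Big(1-\frac{|x|}R\Big)\sum_{t=0}^N\Phi_{2Kh}\Big(\frac{tx/N-y}h\Big).
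\]
We have $\widehat U(0,0)\le24K$, and $\widehat U(0,y)=0$ for $y\ne0$. For $x\neq0$, put $\phi(v)=\min(1,(Kv)^{-2})$. Then
\[
0\le\widehat U(x,y)\le\frac{24K}{w}H(x,y),\qquad H(x,y)=\sum_{t=0}^N\phi\big(\dist(tx/N-y,h\Z)\big).
\]

We bound $H$ in two ways. Since $|x|\le N/2$, the numbers $tx/N$ are $|x|/N$-separated modulo $h$. Hence
\[
H(x,y)=\Oh\Big(1+\frac N{K|x|}\Big).
\]
Next, let $g_x=\gcd(x,N)$. Modulo $1$, the numbers $tx/N$ are multiples of $g_x/N$, each taken at most $g_x+1$ times. Also $\sum_{z\in\Z}\phi(|v-z|)=\Oh(\phi(\|v\|))$. Hence
\[
\sum_yH(x,y)=\Oh\Big(\sum_t\phi(\|tx/N\|)\Big)=\Oh(g_x+N/K).
\]
Multiply the two bounds and sum over $x$. By $g_x\le|x|$, by~\eqref{eq:gcd}, and by $K\le N/\tau$,
\[
\sum_{x\ne0}\sum_yH(x,y)^2=\Oh\Big(N\tau+\frac{N^2}K+\frac{N^2L}{K^2}\Big)=\Oh\Big(\frac{N^2(K+L)}{K^2}\Big).
\]
The integers $x$ with $|x|<R$ are distinct modulo $w$. Parseval's identity on $\Z_w\times\Z_h$ now gives $\sum_\omega(U(\omega)-\widehat U(0,0))^2=\Oh(wh(K+L))$, which implies~\eqref{eq:load}.
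\end{proof}

\begin{theorem}\label{thm:as_time}
For every real image, $FHTAS$ takes $\Oh(BwhL^2)$ operations in expectation.
\end{theorem}

\begin{proof}
The Fourier transforms and the weights cost $\Oh(whL^2)$. For each cell and band, we generate the selected indices by drawing the geometrically distributed gaps between them. This takes $\Oh(1)$ operations plus $\Oh(1)$ per index. At most $3BF(\omega)$ indices are selected in expectation, so by~\eqref{eq:F} there are $\Oh(BwhL)$ selected pairs $(\omega,m)$ in expectation.

For a selected pair, the required slopes correspond to the points of the planar lattice $\{(t,mt/(hN)-z):t,z\in\Z\}$ in the rectangle $[0,N]\times[i/w,(i+1)/w)$. Scale the rectangle to a unit square. The basis then has rational entries of $\Oh(L)$ bits, so Gauss reduction takes $\Oh(L)$ operations. Scan the lattice lines parallel to the shortest vector. If their spacing is $\gamma$, then $\Oh(1+1/\gamma)$ of them meet the square. The shortest vector has length at most $2\gamma/\sqrt3$, so for small $\gamma$ the square contains $\Omega(1/\gamma)$ lattice points. Listing the slopes therefore costs $\Oh(L)$ plus $\Oh(1)$ per slope.

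It remains to count the updates of $Z$, each of which costs $\Oh(L)$. We have $\sum_\omega p_K(\omega)^2\le\sum_\omega p_K(\omega)=\Oh(Bwh/K)$. By~\eqref{eq:load} and the Cauchy--Schwarz inequality, the expected number of updates in band $K$ is at most
\[
\sum_\omega p_K(\omega)d_K(\omega)\le24K\sum_\omega p_K(\omega)+\Oh\Big(\sqrt{Bwh/K}\,\sqrt{wh(K+L)}\Big)=\Oh\Big(Bwh\big(1+\sqrt{L/K}\big)\Big).
\]
The sum over $K=1,2,4,\dots,Q$ is $\Oh(BwhL)$.
\end{proof}

\begin{theorem}\label{thm:lc_time}
For integer pixel values in $[0,h^{\Oh(1)}]$, $FHT2LC$ has the following worst-case costs.
\begin{center}
\begin{tabular}{cccc}
\toprule
Mode & Preprocessing & One query & Whole transform\\
\midrule
(D) & $\Ot(wh/\eta^2)$ & $\Ot(1)$ & $\Ot(wh/\eta^2)$\\
(R) & $\Ot(wh/\eta)$ & $\Ot(1/\eta)$ & $\Ot(wh/\eta)$\\
(E) & $\Ot(whk^{2/3})$ & $\Ot(k^{2/3})$ & $\Ot(whk^{2/3})$\\
\bottomrule
\end{tabular}
\end{center}
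\end{theorem}

\begin{proof}
We first show that a table can be built in $\Ot(whr^2)$ operations so that any value $\widetilde f_v(\theta,b)$ is available in $\Ot(1)$ operations.

\emph{Structure of the curves.} All values are at most $2^{\Lambda+1}wM$. So we need only an initial part $0=z_0<\dots<z_\gamma$ of $\Gamma$, with $\gamma=\Oh(rL)$. Each $\widetilde f_v$ is a non-decreasing right-continuous step function of $b$. Hence $\widetilde f_v\ge z$ exactly when $b\ge C_{v,z}(\theta)$. For the strict variant that arises from $f^-$, the condition is $b>C_{v,z}(\theta)$, and nothing else changes.

At a leaf that owns $(x,y)$, every curve is $-\infty$, $+\infty$ or $y-\theta x$. Now fix a non-leaf node $v$ and one of the values $z$. Let $z''_i$ be the least element of $\Gamma$ with $\rho_{\xi_v}(z_i+z_i'')\ge z$, so that $z_i''\le z$. Put $C_i'=C_{v',z_i}$ and $C_i''=C_{v'',z_i''}$. Since rounding is monotone,
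\begin{equation}\label{eq:minmax}
C_{v,z}=\min_{0\le i\le\gamma}\max(C_i',C_i'').
\end{equation}
By induction, every curve is either identically $\pm\infty$, or continuous and piecewise linear with pieces $y-\theta x$ for $(x,y)\in P_v$.

All columns of $v'$ lie to the left of those of $v''$. So the difference between a finite curve of $v'$ and a finite curve of $v''$ is strictly increasing in $\theta$. Two such curves cross at most once, however many pieces they have.

The curves $C_i'$ are non-decreasing in $i$, the curves $C_i''$ are non-increasing in $i$, and $C''_\gamma=-\infty$. The sets $\{\theta:C_i'\ge C_i''\}$ are therefore nested final segments of $[0,1]$, and the last one is all of $[0,1]$. They cut $[0,1]$ into at most $\gamma+1$ intervals, on each of which the least $i$ with $C_i'\ge C_i''$ is constant. On such an interval, \eqref{eq:minmax} equals $\min(C_i',C_{i-1}'')$, where $C_{-1}''=+\infty$. One more crossing decides between these two curves. Thus $C_{v,z}$ is stored as a sorted list of $\Oh(\gamma)$ intervals, each with a pointer to one curve of a child.

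\emph{Cost of a table.} A curve is evaluated by following pointers to a leaf, with one binary search per level. A binary search over $z$ then gives $\widetilde f_v(\theta,b)$ in $\Ot(1)$ operations. A crossing is the slope of a line through two pixels, so it is a fraction with denominator less than $W$. We find it exactly by $\Oh(L)$ bisection steps followed by a continued fraction expansion. Building the table from the leaves upwards requires $\Oh(\gamma^2)$ crossings at each of $\Oh(whL^3)$ nodes, or $\Ot(whr^2)$ operations in total.

\emph{Cost of the modes.} The preprocessing bounds follow from the choices of $r$. A query in mode (D) reads one value. In mode (R), every expanded node has $f_u>f_v/(2r^2)$, so at most $2r^2$ nodes are expanded per level. In mode (E), at most $k/(2r)$ nodes are expanded per level. This gives the query bounds, and $wh$ queries give the last column.
\end{proof}

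\subsection{Exact detection of the strongest line}

The error of $FHTAS$ is small enough for exact detection, because noise separates the largest line sums by nearly $\sqrt n$.

\begin{theorem}\label{thm:peak}
Let $I=I_0+Y$ be an $n\times n$ image. Here $I_0$ is arbitrary with $|I_0|\le\kappa$, the number $\kappa\in[1,n^{1/3}]$ is known, and the entries of $Y$ are independent standard Gaussians. The maximizer of the exact HT of $I$, and its value, can be found in $\Oh(\kappa^2n^2\log^5n)$ expected operations. The success probability, over the noise and the algorithm's choices, is $1-\Oh(1/n)$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large.

\emph{Distinct digital lines differ in at least $n/100$ columns.} Take $(t,s)\ne(t',s')$ and put $d(x)=s-s'+(t-t')x/N$. If the two lines share their pixel in column $x$, then
\begin{equation}\label{eq:share}
\dist(d(x),n\Z)\le\|tx/N\|+1/2\le1 .
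\end{equation}
If $t=t'$, they share no pixel. If $|t-t'|\ge3$, the range of $d$ is shorter than $n$. So the real $x\in[0,N]$ with $\dist(d(x),n\Z)\le1$ form at most two intervals, of total length at most $2N/3$.

If $|t-t'|\in\{1,2\}$, one of the integers $d(0)$ and $d(N)$ is not divisible by $n$. Number the columns from that end, which does not change $\|tx/N\|$. For $x\le N/20$, the left side of~\eqref{eq:share} is at least $0.9$. So a shared column has $\|tx/N\|\ge0.4$, and then $\|2tx/N\|\le0.2$. Hence for each odd $x\le N/40$, one of the columns $x$ and $2x$ is not shared. These pairs are disjoint, and the claim follows.

\emph{Few lines are nearly maximal.} Put $\Delta=\sqrt{n/L}/200$, and call a line $l$ \emph{nearly maximal} if $J(l)\ge\max J-\Delta$. Let $\mathbf u$ be the indicator of its pixels divided by $\sqrt n$, a unit vector. Translating $Y$ by $\mathbf u/\sqrt L$ raises every difference $J(l)-J(l')$ with $l'\ne l$ by at least $2\Delta$. So it turns a nearly maximal $l$ into the unique maximizer.

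Where $\langle Y,\mathbf u\rangle\le3\sqrt L$, this translation multiplies the Gaussian density by at least $\exp(-4)$. The complementary event has probability at most $\exp(-9L/2)\le n^{-6}$. Thus
\[
\Pr(l\text{ is nearly maximal})\le\exp(4)\Pr(l\text{ is the unique maximizer})+n^{-6}.
\]
Summing over $l$ shows that the expected number of nearly maximal lines is $\Oh(1)$. By Markov's inequality, there are at most $n$ of them with probability $1-\Oh(1/n)$.

\emph{The algorithm.} With probability $1-\Oh(1/n)$ we have $\sigma\le3\kappa$ and $M\le\kappa+3\sqrt L$, so $M\tau L\le n^{1/3+o(1)}$. Run $FHTAS$ with $B$ equal to a large constant multiple of $\kappa^2L^3$. By Theorem~\ref{thm:as_acc}, its error is at most $\Delta/2$ with high probability. Then every line whose estimate is at least that of the true maximizer is nearly maximal. So the true maximizer is among the $n$ lines with the largest estimates. Sum these lines directly, in $\Oh(n^2)$ operations, and return the best one. Theorem~\ref{thm:as_time} gives the cost.
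\end{proof}

\subsection{A lower bound for summation schemes}

A \emph{summation scheme} is a fixed circuit of binary additions whose inputs are the pixels of an $n\times n$ image. Its output $(t,s)$ is the sum over a pattern with one pixel in each column. Its orthotropic error is the largest vertical distance, modulo $n$, from such a pixel to the line $s+tx/N$. The Brady--Yong, $FHT2DT$ and $FHT2SP$ algorithms are of this kind. If a pattern differs from the digital line in $D$ columns, the scheme errs by $D$ on the indicator image of that line.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that the following holds for all large $n$, all $\mathcal E\ge1$ and all $D\in[n^{3/4},c_0n]$. Suppose that a summation scheme has orthotropic error at most $\mathcal E$, and that its patterns differ from the digital lines in at most $D$ columns on average. Then it uses $\Omega(n^4/(D^2\mathcal E\log n))$ additions.
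\end{theorem}

\begin{proof}
Let $A$ and $A'$ be the line--pixel matrices of the exact HT and of the scheme. They differ in at most $2Dn^2$ entries. Put $\mu=\lfloor\sqrt N\rfloor$ and $K=\lfloor cn/D\rfloor$ for a small constant $c$, and let $c_0=c/8$. Then $8\le K\le cn^{1/4}$.

\emph{Step 1: choosing blocks.} Call $t_0$ \emph{good} if $|t_0/N-a/q|\le q^{-2}$ for a reduced fraction $a/q$ with $20K\le q\le\mu/K$. Let $q_0=\lfloor\mu/K\rfloor$. By Dirichlet's theorem, any other $t_0\in\Z_n$ has $|t_0/N-a/q|\le1/(qq_0)$ for some $q<20K$. There are $\Oh(NK/q_0+K^2)=\Oh(c^2N)$ such $t_0$. By averaging over residues modulo $\mu$, the set $\Z_n$ contains at least $\mu/2$ disjoint intervals of $\mu$ integers that start at good points.

A \emph{block} consists of all lines with $t$ in one of these intervals and all pixels with $x$ in one of them. There are $\Omega(n)$ blocks. In at least half of them, $A$ and $A'$ differ in $\Oh(Dn)$ entries. Call these blocks \emph{accurate}.

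\emph{Step 2: the ranks of $A'$ on all blocks sum to at most $\Oh(\mathcal E)$ times the number of additions.} Define the span of a gate or input as the horizontal extent of the pixels it depends on. A pixel has exactly one path to each output that contains it. This path has exactly one wire $g'\to g$ at which the span passes from less than $\mu$ to at least $\mu$. Hence $A'$ is a sum of rank-one matrices, one for each such wire. The rows of a summand are the outputs that depend on $g$, and its columns are the pixels of $g'$.

The pixels of $g'$ meet at most two of our intervals. The gate $g$ depends on two pixels at horizontal distance $d\ge\mu$. For an output that depends on $g$, this confines $td/N\in[0,n)$ to an arc of length $4\mathcal E$ modulo $n$. So $t$ lies in at most two intervals of length $\Oh(\mathcal E\mu)$. Each summand therefore meets $\Oh(\mathcal E)$ blocks. Since an addition has two wires, the claim follows.

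\emph{Step 3: on an accurate block, $A'$ has rank $\Omega(nK^2/L)$.} Let the two intervals start at $t_0$ and $x_0$. Give pixels and lines the coordinates
\[
(\xi,z)=\Big(\frac{x-x_0}\mu,\ y-\frac{t_0(x-x_0)}N\Big),\qquad
(\theta,b)=\Big(\frac{(t-t_0)\mu}N,\ s+\frac{tx_0}N\Big)
\]
in the cylinder $[0,1]\times\mathbb R/n\Z$. An entry of $A$ is $1$ exactly when $z-b-\theta\xi\in(-1/2,1/2]$ modulo $n$.

Modulo $1$, any $q$ consecutive multiples of $t_0/N$ can be matched, within distance $1/q$, to $q$ equally spaced points. So $\Theta(q/K)$ of them lie in any arc of length $1/K$. The same holds for $x_0/N$ with its own denominator. Since both denominators are at most $\mu/K$, every axis-parallel square of side $1/K$ in the cylinder contains $\Theta(\mu/K^2)$ pixels and $\Oh(\mu/K^2)$ lines.

For the same reason, there is a positive integer $u\le\mu/K$ with $ux_0/N\bmod1\in[2/K,3/K]$. Pair the line $(t,s)$ with $(t+u,s-\lfloor ux_0/N\rfloor)$ whenever both are in the block. Over the block, the second line lies between $2/K$ and $4/K$ above the first. Let $T$ be the matrix of the differences of the paired rows of $A$, and define $T'$ from $A'$ in the same way.

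The matrix $T$ has $\Theta(n\mu)$ rows. Each row is $\pm1$ on two tubes, of vertical width between $2/K$ and $4/K$, along the edges of the strip, and is $0$ elsewhere. A tube contains $K$ disjoint open squares of side $1/K$ and is covered by $\Oh(K)$ such squares. Thus the Frobenius norm satisfies
\[
\|T\|_F^2=\Theta(n\mu^2/K).
\]

Fix a row with coordinates $(\theta,b)$, and consider the rows $(\theta',b')$ with $i-1\le K|\theta-\theta'|<i$, where $1\le i\le K$. Their tubes meet the tubes of the fixed row only if $b-b'$ is within $\Oh(i/K)$ of $0$ or $\pm1$. This leaves $\Oh(i\mu/K^2)$ rows. Each intersection is covered by $\Oh(K/i)$ squares, so it contains $\Oh(\mu/(Ki))$ pixels. Hence
\[
\|TT^\top\|_F^2=\Oh\Big(n\mu\sum_{i=1}^K\frac{i\mu}{K^2}\cdot\frac{\mu^2}{K^2i^2}\Big)=\Oh(n\mu^4L/K^4).
\]

On an accurate block, $\|T-T'\|_F^2=\Oh(Dn)\le\|T\|_F^2/2$ if $c$ is small enough. Let $R=\operatorname{rank}T'$. By the Eckart--Young theorem, the squares of the $R$ largest singular values of $T$ sum to at least $\|T\|_F^2/2$. By the Cauchy--Schwarz inequality, they sum to at most $\sqrt R\,\|TT^\top\|_F$. So $R=\Omega(nK^2/L)$, and the rank of $A'$ on the block is at least $R$.

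There are $\Omega(n)$ accurate blocks. By Step 2, the scheme has $\Omega(n^2K^2/(\mathcal EL))$ additions, as claimed.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\textbf{Comparison with $FHT2SP$.} By Theorem~\ref{thm:lower}, every summation scheme with $\Ot(n^2)$ additions and polylogarithmic orthotropic error errs by $n/\log^{\Oh(1)}n$ on some binary image. On each binary image, $FHTAS$ errs by $\Oh(\sqrt n\log n)$ with high probability. Its operation bound is also smaller than that of $FHT2SP$ by a factor of $\log n$.

Theorem~\ref{thm:lower} also determines the cost of the meta-parameter $\lambda$ up to logarithmic factors. A scheme with orthotropic error $1/2+\lambda$ can take a wrong pixel only where $\|tx/N\|\ge1/2-\lambda$. For slope $t$ this happens in $\Oh(\lambda N+\gcd(t,N))$ columns. By~\eqref{eq:gcd}, the average is $\Oh(\lambda n)$ when $\lambda\ge n^{-1/4}$. So for $\lambda$ between $n^{-1/4}$ and a small constant, $\Omega(\lambda^{-2}n^2/\log n)$ additions are necessary. The bounds of~\cite{sp}, with a superpixel of side $\Oh(\lambda^{-1}\log n)$, show that $\Oh(\lambda^{-2}n^2\log^3n)$ additions suffice.

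\textbf{Binary images.} For a binary image, $\sigma^2w$ equals the mean entry $\bar J$ of the transform. The error of $FHTAS$ with $B=1$ is then $\Oh((\sqrt{\bar J}+\tau)L)$, so it improves on sparse edge maps. Entries far below the mean are covered by $FHT2LC$. Mode (E) with $k=1$ finds exactly which digital lines are empty in $\Ot(n^2)$ operations. With $k=n$ it computes the whole transform and recovers the exponent $8/3$ of $ASD2$.

\textbf{Segments and back projection.} Any range of columns is a disjoint union of $\Oh(L)$ dyadic intervals. Applying the query procedure to the corresponding nodes below the root extends Theorems~\ref{thm:lc_acc} and~\ref{thm:lc_time} to digital segments. In particular, after $\Ot(n^2)$ preprocessing, one can test exactly whether a digital segment meets an occupied pixel in polylogarithmic time. The transposed transform $\sum_tJ(t,y-[tx/N])$ has the form~\eqref{eq:J} after a vertical reflection, so both algorithms apply to it as well.

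\textbf{Limitations.} The results are asymptotic, and we report no experiments. The constants are not optimized, and the logarithmic factors of $FHT2LC$ are large. Neither algorithm works over an arbitrary semigroup: $FHTAS$ uses complex arithmetic, and $FHT2LC$ compares and rounds values. We do not obtain all exact sums of a general image in near-linear time. It also remains open whether near-linear time allows error $\Ot(\sqrt{J(t,s)})$ in every entry of every binary image.

\section{Conclusion}
\label{sec:conclusion}

Near-linear complexity of the HT does not require giving up the exact digital lines, provided that a small error in the values is allowed. The randomized $FHTAS$ algorithm has square-root error in every entry. This is polynomially better than any near-linear summation scheme with polylogarithmic orthotropic error can guarantee. It suffices to find the exact strongest line under Gaussian noise at a bounded signal-to-noise ratio. For non-negative integer images with polynomially bounded values, $FHT2LC$ gives a prescribed relative accuracy in every entry and computes the small entries exactly.

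\end{document}
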